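# Assisting Humans Optimally without Inferring Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant is useful if the person it helps ends up better off. Empowerment methods train assistants on a different quantity, the influence of that person's actions on future states. Existing theory relates the two by one-sided bounds. We determine exactly when the substitution loses nothing. For Boltzmann-rational humans, a per-step measure of influence selects an optimal assistant in every environment **if and only if** reward differences are centered Gaussian under the prior and the measure is a multiple of the variance of the successor features over the human's action. This *quadratic empowerment*, times the rationality coefficient, equals the human's expected return at every discount and temperature. Mutual information, by contrast, can select an assistant that earns an $O(1/|\mathcal S|)$ fraction of the achievable return. We also prove approximation guarantees for non-Gaussian priors. Finally, when episodes can be rewound, a near-optimal assistant in a finite class can be found from a number of human actions independent of the number of states, although those actions reveal almost nothing about the reward.

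## 1 Introduction

People want assistants that leave them better off. The assistance game makes this precise: a human knows a reward function, a robot knows only a prior over it, and the best robot maximizes the human's expected return [2]. Solving this game appears to require reward inference, which is hard when rewards have many degrees of freedom.

Empowerment offers a way around inference, by training the robot to increase the influence of the human's actions [3, 8]. Myers et al. [1] made this practical with *effective empowerment*, a discounted sum of mutual informations between the human's action and a future state. They maximize it with a contrastive algorithm, ESR, and ask when doing so helps the human earn reward. Their answer, like the later one of Ji et al. [4], bounds reward from below by a function of empowerment. Such a bound cannot compare the empowerment-maximizing assistant with the best one.

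Is there a notion of empowerment whose maximizer is the best assistant? We answer this for all objectives that are sums of continuous per-step measures of influence. Under a centered Gaussian prior there is exactly one, up to scale. Under any other prior on reward differences there is none (Theorem 3.2). The objective that works comes with an intrinsic reward of the same form as ESR's, whose conditional mean given any history is proportional to that of the true reward (Theorem 3.1).

We then use this objective to separate assistance from reward inference statistically (Theorem 4.1). In large environments with diffuse occupancy, the separation holds even for a single person. Section 5 shows that mutual information has no comparable guarantee, and that the quadratic objective remains approximately optimal for other priors and choice rules.

## 2 Related Work

**Assistive Agents.** Du et al. [3] introduced assistance via empowerment and used the variance of random rollouts as a computational proxy for it. Our results single out a different variance, computed under the human's own policy with environment noise averaged out. Ellis et al. [5] apply effective empowerment to language models. Heitzig and Potham [6] derive a measure of human power from normative desiderata. Ananthakrishnan et al. [7] study learning in assistance games where both players receive the reward.

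**Empowerment and Reward.** Ji et al. [4] bound adaptation to Gaussian rewards from below by skill empowerment. They show that the link can fail for anisotropic priors and continuous states, and they call for objectives that align information geometry with reward geometry. The closest antecedent of our identity in reinforcement learning is due to Ollivier [9]. He expresses the gain in regularized return through the squared norm of the advantage, to first order at high temperature, in order to choose successor features. Neither paper treats optimal assistants or proves a converse of the kind given here.

**Gaussian Calculus.** Our tools are classical. Theorem 3.1 uses Stein's lemma [10], and for one deterministic choice its second identity is the energy–overlap formula of spin glass theory [11]. Aminian et al. [20] give an exact formula for the analogous quantity in Gibbs learning, through a symmetrized information that is not local in our sense. The derivatives of the soft value are familiar from maximum-entropy inverse RL [12, 13], where self-concordance [14] has also been used [13]. Our single-person bound uses the Gaussian change of variables [15] and is related to second-order Stein formulas [16]. Our estimator is a kernel two-sample statistic [17]. To our knowledge, the characterization and the guarantees for assistance are new.

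## 3 The Quadratic Geometry of Empowerment

### 3.1 Preliminaries

A *game* consists of finite sets of states $\mathcal S$, human actions $\mathcal A$ and robot actions, together with an initial distribution and transition probabilities. In round $t$ the robot moves first. The human sees the history $h_t$ of all states and actions so far, and chooses $a_t$.

An *assistant* $\pi$ is any history-dependent robot policy. It does not observe the reward $R\in\mathbb R^{\mathcal S}$, which is drawn from a prior. Assistants that perform Bayesian reward inference are therefore included. Our positive results use only that the law of $h_{t+1}$ given $(h_t,a_t)$ does not depend on $R$, so they also hold for simultaneous moves.

**Assumption 3.1 (Boltzmann Rationality).** For some $\beta>0$ and $\gamma\in(0,1)$, the human responds to $\pi$ according to the bounded solution of

$$
\begin{aligned}
Q(h,a)&=\mathbb E\big[(1-\gamma)R(s')+\gamma V(h')\mid h,a\big],\\
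V(h)&=\tfrac1\beta\log\sum_a\pi_0(a\mid h)\,e^{\beta Q(h,a)},\\
\pi_{\mathbf H}(a\mid h)&=\pi_0(a\mid h)\,e^{\beta(Q(h,a)-V(h))}.
\end{aligned}\tag{1}
$$

The *habit* $\pi_0$ is an arbitrary policy that does not depend on $R$.

A uniform habit gives the maximum-causal-entropy model [12]. Myers et al. describe their human as maximum-entropy but display a $Q$-function without the entropy term. We keep that term, and our exact results rely on it.

Let $s^+$ be the state $k\ge1$ steps ahead, where $k$ has probability $(1-\gamma)\gamma^{k-1}$. For a human with reward $R$, write $\rho(h,a)$, $\rho(h)$ and $\rho_R$ for the law of $s^+$ from $(h,a)$, from $h$, and from the start. The individual and average returns are

$$
\mathcal J^R(\pi)=\langle R,\rho_R\rangle,\qquad \mathcal J(\pi)=\mathbb E_R\,\mathcal J^R(\pi).
$$

An assistant is *optimal* in a class if it maximizes $\mathcal J$ there.

**Local Objectives.** A *local measure of influence* is a continuous function $\Phi:\Delta(\mathcal A)\times\Delta(\mathcal S)^{\mathcal A}\to[0,\infty)$ such that $\Phi(p,(\rho_a)_a)=0$ whenever all the $\rho_a$ are equal. It defines

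$$
\mathcal E^R_\Phi(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\Phi\big(\pi_{\mathbf H}(\cdot\mid h_t),(\rho(h_t,a))_a\big)\Bigm| R\Big],\qquad
\mathcal E_\Phi=\mathbb E_R\,\mathcal E^R_\Phi .
$$

As in Eq. (2) of [1], the objective is evaluated under each person's own policy. It depends on $R$ only through behavior.

Let $\bar\rho=\sum_ap_a\rho_a$. The effective empowerment of [1], written $\mathcal E_{\rm MI}$, corresponds to $\Phi_{\rm MI}=\sum_ap_a\,\mathrm{KL}(\rho_a\|\bar\rho)$. Channel capacity from the current action and Wasserstein measures of dependence are also local. For a positive semidefinite matrix $\Sigma$, define the *quadratic empowerment* $\mathcal E_2$ by

$$
\Phi_2=\sum_ap_a\,(\rho_a-\bar\rho)^\top\Sigma\,(\rho_a-\bar\rho).\tag{2}
$$

Factor $\Sigma(s,s')=\psi(s)^\top\psi(s')$. The successor features [19] are $\phi(h,a)=\mathbb E_{\rho(h,a)}\psi$ and $\phi'(h)=\mathbb E_{\rho(h)}\psi$. Then $\Phi_2$ is the mean of $\|\phi(h,a)-\phi'(h)\|^2$ over the human's action.

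### 3.2 Intuition for the Quadratic Objective

Consider one choice between two outcomes whose reward gap is $Z\sim\mathcal N(0,\nu)$. The human takes the first with probability $p=\sigma(\beta Z)$, where $\sigma$ is the logistic function. Integration by parts gives

$$
\mathbb E[Zp]=\beta\,\mathbb E[\nu\,p(1-p)].
$$

The left side is the value of having the choice. The right side contains no reward: it is the squared distance between the outcomes times the variability of the decision. Most of the value goes to people with strong preferences, while most of the variability comes from people near indifference. A Gaussian prior ties the two groups together.

In a sequential problem, the consequences of an action depend on the reward as well, because the human keeps acting. The identity survives this dependence. The same dependence also rules out every other prior.

### 3.3 Equating Empowerment with Reward

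Define the intrinsic reward

$$
r_k=\sum_{t<k}\big(\phi(h_t,a_t)-\phi'(h_t)\big)^\top\psi(s_k).\tag{3}
$$

Each summand has the form of the ESR reward [1, Eq. (13)]. There are two differences. The representations $\phi,\phi'$ are least-squares predictors of fixed features, and each term is paid when the future state is reached.

**Theorem 3.1.** *Let $R\sim\mathcal N(0,\Sigma)$, and let the human respond to an assistant $\pi$ as in Assumption 3.1. Whatever policy the robot actually follows,*

$$
\mathbb E[R(s_k)\mid h_k]=\beta\,\mathbb E[r_k\mid h_k]\qquad\text{for every }k\ge1 .
$$

*When the robot follows $\pi$,*

$$
\mathcal J(\pi)=\beta\,\mathcal E_2(\pi).
$$

Maximizing $\mathcal E_2$ over any class therefore gives an optimal assistant, with no knowledge of $\beta$ or the habit. The first identity says more. With the humans' policies held fixed, every robot policy has the same expected return under $\beta r$ as under $R$. The robot thus has the same best responses, and the two games have the same equilibria.

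Call $\Phi$ *exact* for a prior if, for every game on $(\mathcal S,\mathcal A)$, every habit and all assistants $\pi,\pi'$,

$$
\mathcal E_\Phi(\pi)\ge\mathcal E_\Phi(\pi')\ \Longrightarrow\ \mathcal J(\pi)\ge\mathcal J(\pi').
$$

Equivalently, every maximizer of $\mathcal E_\Phi$ in every class is optimal. The function $\Phi$ may be tailored to the prior, to $\beta$ and to $\gamma$. Our main result finds all exact objectives.

**Theorem 3.2.** *Fix $\beta$, $\gamma$, $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$. Let the prior have finite covariance $\Sigma$, and suppose that $R$ is not almost surely constant across states. A local measure $\Phi$ is exact if and only if both of the following hold:*

1. *the differences $R(s)-R(s')$ are jointly Gaussian with mean zero;*
2. *$\Phi=c\,\Phi_2$ for some $c>0$.*

Mutual information is thus never exact, since translating all the $\rho_a$ by a common vector preserves $\Phi_2$ but not $\Phi_{\rm MI}$. No local objective is exact for the Dirichlet prior of [1], or for a prior over goal indicators. Both theorems are proved in Appendix A.

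## 4 Estimating and Maximizing Empowerment with Contrastive Triplets

### 4.1 Estimating Quadratic Empowerment

Suppose that an episode can be *rewound* to an earlier history, after which the same human continues with the same policy and fresh randomness. A *triplet* is collected as follows.

1. Draw $T\ge0$ with probability $(1-\gamma)\gamma^T$, and run the episode to $(h_T,a_T)$.
2. Draw two independent future states $g_1,g_2$ from $(h_T,a_T)$.
3. Draw an independent future state $g_3$ from $h_T$, letting the human choose again.

Its score is $X=\psi(g_1)^\top(\psi(g_2)-\psi(g_3))$. Given $R,h_T,a_T$, the mean of $X$ is $\phi^\top(\phi-\phi')$. Averaging over $a_T$ gives $\Phi_2$, so

$$
\mathbb E[X\mid R]=(1-\gamma)\,\mathcal E_2^R(\pi).\tag{4}
$$

### 4.2 Algorithm Summary

> **Algorithm 1.** For each assistant in a finite class $\Pi$, collect $N$ triplets. Return the assistant $\hat\pi$ with the largest mean score.

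**Theorem 4.1.** *Let $R\sim\mathcal N(0,\Sigma)$ with $\Sigma(s,s)\le1$ for all $s$. For $\varepsilon,\delta\in(0,1)$, set*

$$
u=\log\frac{2|\Pi|}{\delta},\qquad N=\Big\lceil\frac{32\beta^2u}{(1-\gamma)^2\varepsilon^2}\Big\rceil .
$$

*(a) If each triplet comes from a new human, then $\mathcal J(\hat\pi)\ge\max_\Pi\mathcal J-\varepsilon$ with probability at least $1-\delta$.*

*(b) Suppose that all triplets come from one human. Let $\kappa=\|\Sigma\|_{\rm op}\sup_{\pi\in\Pi,R,s}\rho_R(s)$, and assume $\kappa u\le1$. With probability at least $1-2\delta$ over $R$ and the data,*

$$
\mathcal J^R(\hat\pi)\ge\max_{\pi\in\Pi}\mathcal J^R(\pi)-\varepsilon-6(1+\beta)\sqrt{\kappa u}.
$$

*(c) If $\Sigma=I$, every estimate $\hat R$ computed from the complete transcript in (b) satisfies*

$$
\mathbb E\|\hat R-R\|^2\ge|\mathcal S|\exp\Big(-\frac{8N|\Pi|\log|\mathcal A|}{(1-\gamma)|\mathcal S|}\Big).
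$$

The benchmark in (b) is the member of $\Pi$ that one would pick after being told this person's reward. Let $|\mathcal S|\to\infty$ and $\kappa\to0$ with the other parameters fixed. Algorithm 1 then comes within $\varepsilon+o(1)$ of that benchmark using a bounded expected number of actions. Meanwhile, no estimator improves on the guess $\hat R=0$ by more than a factor $1-o(1)$. The proof is in Appendix B.

## 5 Comparisons and Robustness

The results of this section are proved in Appendix C.

### 5.1 Does mutual information select a good assistant?

A vector $D$ with zero sum satisfies $\|D\|^2\le\|D\|_1^2/2$. For $R\sim\mathcal N(0,I)$, Pinsker's inequality and Theorem 3.1 therefore give $\mathcal J\le\beta\,\mathcal E_{\rm MI}$. Mutual information is thus necessary for reward. Maximizing it, however, can forfeit almost all of the reward.

**Proposition 5.1.** *Fix $\beta$, and let the prior be $\mathcal N(0,I)$ or the centered uniform distribution on the simplex. For all large $m$, there is a game with $4m$ states, four human actions, a uniform habit and two assistants such that, for every $\gamma$,*

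$$
\mathcal E_{\rm MI}(\pi')>\mathcal E_{\rm MI}(\pi),\qquad \mathcal J(\pi)>0,\qquad \mathcal J(\pi')\le\frac{C_\beta}{m}\,\mathcal J(\pi).
$$

### 5.2 Does the guarantee survive other priors and choice rules?

Call a choice rule *$(\beta_-,\beta_+)$-regular* if (1) is replaced by $V(h)=M_h(Q(h,\cdot))$, where the functions $M_h$ are $C^3$, vanish at $0$, and have uniformly bounded third derivatives. We require $p=\nabla M_h$ to be a probability vector, which is the human's policy, and

$$
\beta_-(\operatorname{diag}p-pp^\top)\preceq\nabla^2M_h\preceq\beta_+(\operatorname{diag}p-pp^\top).
$$

Examples are nested logit, and Boltzmann choice with a history-dependent coefficient in $[\beta_-,\beta_+]$.

**Theorem 5.2.** *(a) Let $R=\sum_{i=1}^d\xi_i\psi_i$ with fixed $\psi_i\in\mathbb R^{\mathcal S}$. Let the $\xi_i$ be independent and centered, with densities $e^{-U_i}$ satisfying $0<1/v_+\le U_i''\le1/v_-$. Use $\Sigma=\sum_i\psi_i\psi_i^\top$ in (2). For every $(\beta_-,\beta_+)$-regular human and every assistant,*

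$$
v_-\beta_-\,\mathcal E_2\le\mathcal J\le v_+\beta_+\,\mathcal E_2 .
$$

*(b) Let the $R(s)$ be independent with mean $0$ and variance $1$, and suppose $\mathbb E[(|R(s)|+|R(s)|^3)e^{|R(s)|/4}]\le L$. Under Assumption 3.1, suppose that every entry of every $\rho(h,a)$ is at most $G$ for all $R\in\mathbb R^{\mathcal S}$, where $\beta G\le1/24$. Then, with $\Sigma=I$,*

$$
e^{-6L\beta G}\,\beta\mathcal E_2\le\mathcal J\le e^{6L\beta G}\,\beta\mathcal E_2 .
$$

In a class of assistants satisfying the hypotheses, the ratio of the two constants is an approximation guarantee for the maximizer of $\mathcal E_2$. Neither the horizon nor the number of states appears in it.

The occupancy condition in (b) holds if no transition probability exceeds $G$. It does not force the human to act nearly at random. When actions select blocks of $m$ states, $G=1/m$, while choices become nearly optimal once $(1-\gamma)\beta\gg\sqrt m$. Part (b) covers centered exponential rewards. Before centering, these are Dirichlet rewards times an independent scale.

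### 5.3 Can rewinding be avoided?

Without further structure, it cannot.

**Proposition 5.3.** *Let $R\sim\mathcal N(0,I)$. There is a game with $3m$ states, a distribution over habits, and two assistants with $\kappa\le1/m$ whose returns differ by a constant $c_\beta>0$, with the following property. Any procedure that observes at most $\sqrt m/2$ episodes without rewinding selects the worse assistant with probability at least $7/16$.*

## 6 Discussion

Empowerment is usually presented as a substitute for solving the assistance game. Under a centered Gaussian prior, its quadratic form is that game's objective, expressed in terms of behavior. No other prior or local objective has this property.

**Limitations.** The covariance $\Sigma$ must be known up to scale, so the designer has to say which differences between states can matter. Exactness requires a human who plans correctly against the assistant. The successor features belong to individual people and cannot simply be pooled across them. The sample size grows with $\beta$. The equivalence removes reward labels and reward estimates, but it does not make the search over assistants computationally easier. We report no experiments.

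**Safety risks.** Quadratic empowerment is largest at consequential choices that a person finds hard. It measures benefit on average over the prior, or for one person under the conditions of Theorem 4.1(b). An assistant tuned without restriction on one person could learn to pose dilemmas. Our model also excludes assistants that alter a person's preferences.

## A Theoretical Analysis of Quadratic Empowerment

Fix $R$ and let $D(h,a)=\rho(h,a)-\rho(h)$. Write $\mathbb E_h$ for the average over $a\sim\pi_{\mathbf H}(\cdot\mid h)$ and the next history $h'$, so that $\mathbb E_hD=0$. For bounded $y$, let $\mathbb T_h[y]$ be the expectation of $\sum_{t\ge0}\gamma^ty(h_t,a_t)$ for the process started at $h$. We omit the subscript when the process starts at the beginning of the game.

We use the following telescoping rule. For bounded $y,z,w$,

$$
\mathbb E_hy\le\mathbb E_hz+\gamma\,\mathbb E_hw(h')-w(h)\ \text{ for all }h
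\quad\Longrightarrow\quad
\mathbb T_h[y]\le\mathbb T_h[z]-w(h).\tag{5}
$$

Set $F(R)=\mathbb E\,V(h_0)$ and $C=\mathbb T[DD^\top]$. Then $\mathcal E_2^R=\operatorname{tr}(\Sigma C)$.

### A.1 The Exact Identity

**Lemma A.1.** *The function $V$ is smooth in $R$, and*

$$
\nabla V(h)=\rho(h),\qquad\nabla\pi_{\mathbf H}(a\mid h)=\beta\,\pi_{\mathbf H}(a\mid h)D(h,a),\qquad\nabla^2V(h)=\beta\,\mathbb T_h[DD^\top].
$$

*In particular $\nabla F=\rho_R$ and $\nabla^2F=\beta C$. Moreover $0\preceq C\preceq\operatorname{diag}\rho_R$.*

*Proof.* The Bellman map in (1) is smooth on $\ell^\infty\times\mathbb R^{\mathcal S}$, because each derivative of log-sum-exp is bounded uniformly in the habit. Its derivative in $V$ has norm at most $\gamma$. By the implicit function theorem, $R\mapsto V$ is smooth into $\ell^\infty$.

Differentiating (1) gives

$$
\nabla Q(h,a)=\mathbb E[(1-\gamma)e_{s'}+\gamma\nabla V(h')\mid h,a],\qquad\nabla V(h)=\mathbb E_h\nabla Q .
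$$

The laws $\rho(h,a)$ and $\rho(h)$ form the unique bounded solution of these equations. The formula for $\nabla\pi_{\mathbf H}$ follows. Differentiating again gives $\nabla^2V(h)=\beta\,\mathbb E_h[DD^\top]+\gamma\,\mathbb E_h\nabla^2V(h')$, which we iterate.

For $v\in\mathbb R^{\mathcal S}$, Jensen's inequality applied to the recursion for $\rho(h,a)$ gives

$$
\mathbb E_h\langle v,D\rangle^2\le(1-\gamma)\,\mathbb E_hv(s')^2+\gamma\,\mathbb E_h\langle v,\rho(h')\rangle^2-\langle v,\rho(h)\rangle^2 .
$$

By (5), $v^\top Cv\le\sum_s\rho_R(s)v(s)^2$. ∎

*Proof of Theorem 3.1.* Stein's lemma states that $\mathbb E[R\,f(R)]=\Sigma\,\mathbb E\nabla f(R)$ for $f\in C^1$ with bounded gradient.

Fix a history $h_k$ of positive probability. Under any robot policy, its probability given $R$ is a constant times $f(R)=\prod_{t<k}\pi_{\mathbf H}(a_t\mid h_t)$. By Lemma A.1, $\nabla f=\beta f\sum_{t<k}D(h_t,a_t)$. Apply Stein's lemma and divide by $\mathbb Ef$ to get

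$$
\mathbb E[R\mid h_k]=\beta\,\Sigma\;\mathbb E\Big[\sum_{t<k}D(h_t,a_t)\Bigm|h_k\Big].
$$

Coordinate $s_k$ of this equation is the first claim. For the second, apply Stein's lemma to each coordinate of $\nabla F$:

$$
\mathcal J=\mathbb E\langle R,\nabla F\rangle=\mathbb E\operatorname{tr}(\Sigma\nabla^2F)=\beta\,\mathcal E_2 .\qquad∎
$$

### A.2 The Converse

Subtracting from $R$ its average over states leaves behavior and $\Phi_2$ unchanged, and shifts $\mathcal J$ by a constant. We may therefore assume $\sum_sR(s)=0$. The "if" direction of Theorem 3.2 is then Theorem 3.1. For the rest of this subsection, assume that $\Phi$ is exact.

We probe $\Phi$ with small games. A *menu* is a robot action $(\rho_a)_a$ under which the next state is drawn from $\rho_a$ when the human chooses $a$. To *freeze at $\rho$* is to play the menu $(\rho,\dots,\rho)$ forever. A frozen continuation has value $\langle R,\rho\rangle$ and contributes nothing to $\mathcal E_\Phi$. A *test* is an assistant that uses finitely many menus, together with a habit. A *one-step test* offers one menu and then freezes at the chosen $\rho_a$.

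Finitely many tests can be placed in a single game by giving each its own copies of its menus. The robot's first move then identifies the test, so the habits can be specified separately. If the robot randomizes that move, both $\mathcal J$ and $\mathcal E_\Phi$ are linear in the mixing weights.

**Lemma A.2.** *We have $\mathbb ER=0$. After multiplying $\Phi$ by a positive constant, $\mathcal E_\Phi=\beta\mathcal J$ on every test.*

*Proof.* Freezing at $\rho$ from the start gives $\mathcal E_\Phi=0$ and $\mathcal J=\langle\mathbb ER,\rho\rangle$. Exactness makes this return independent of $\rho$, so $\mathbb ER=0$. Call such a test null.

Some difference $Z=R(s)-R(s')$ is not almost surely zero. A one-step test $X$ offering $s$ and $s'$ with equal habit has $\mathcal J(X)=\mathbb E[Z\sigma(\beta Z)]>0$. Comparison with a null test gives $\mathcal E_\Phi(X)>0$.

For any test $Y$, choose $q\in[0,1]$ and $q'\in(0,1]$ with $q\,\mathcal E_\Phi(X)=q'\mathcal E_\Phi(Y)$. Mix $X$ and $Y$ with a null test, using these weights. Exactness, applied in both directions, gives $q\mathcal J(X)=q'\mathcal J(Y)$. Hence $\mathcal J(Y)=\mathcal E_\Phi(Y)\,\mathcal J(X)/\mathcal E_\Phi(X)$. ∎

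**Lemma A.3.** *The vector $R$ is Gaussian.*

*Proof.* Let $\rho^\circ$ be uniform. Take any $v$ with zero sum, scaled so that $\rho^\circ+yv$ is a distribution for all $|y|\le1$. Call this distribution *outcome $y$*. Put $Z=\beta\langle R,v\rangle$ and $\nu=\mathbb EZ^2$, so that outcome $y$ has reward $yZ/\beta$. It suffices to show that $Z$ is Gaussian.

We use two actions, $0$ and $1$. All other actions get habit zero and the same consequences as action $0$. Let $w_y(x)\ge0$ be the value of $\Phi$ when action $1$ has probability $\sigma(x)$ and the two future-state laws are outcomes $0$ and $y$.

*Step 1: one choice.* For the one-step test with habit log-odds $b$, Lemma A.2 gives

$$
\mathbb E\,w_y(b+yZ)=\mathbb E[yZ\,\sigma(b+yZ)].\tag{6}
$$

Since $\mathbb EZ=0$, we may replace the integrand on the right by $yZ(\sigma(b+yZ)-\sigma(b))\ge0$. Now integrate over $b$, using Tonelli's theorem and $\int(\sigma(b+x)-\sigma(b))\,db=x$. This gives

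$$
\int w_y(x)\,dx=\nu y^2 .\tag{7}
$$

*Step 2: two choices.* At the first choice, let the habit have log-odds $b_0$. Action $0$ leads to outcome $0$ and freezes there. Action $1$ draws the next state from outcome $\tau/(1-\gamma)$, where $|\tau|\le1-\gamma$. It is followed by the test of Step 1 with $y=1$ and log-odds $b$. Define

$$
f(z)=\log\frac{1+e^{b+z}}{1+e^{b}},\qquad\Gamma(z)=\tau z+\gamma f(z).
$$

By (1), the first action is $1$ with probability $\sigma(b_0+\Gamma(Z))$. Its future-state law is outcome $\tau+\gamma\sigma(b+Z)=\Gamma'(Z)$. Write $w=w_1$. After moving the contribution of the second choice to the right side, Lemma A.2 reads

$$
\mathbb E\,w_{\Gamma'(Z)}\big(b_0+\Gamma(Z)\big)=\mathbb E\big[Y\sigma(b_0+\Gamma(Z))\big],\qquad Y=Z\,\Gamma'(Z)-\gamma\,w(b+Z).
$$

By (6), $\mathbb EY=0$. We can therefore subtract $\sigma(b_0)$ inside the right side and integrate over $b_0$. Fubini's theorem applies because $|\Gamma(Z)|\le|Z|$, $|\Gamma'|\le1$ and $w$ is bounded. Using (7) on the left, we get

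$$
\nu\,\mathbb E\,\Gamma'(Z)^2=\mathbb E[Y\,\Gamma(Z)].
$$

Both sides are polynomials in $\tau$. Their linear coefficients give $2\nu\,\mathbb Ef'(Z)=\mathbb E[Zf(Z)+Z^2f'(Z)-Zw(b+Z)]$. Together with (6), we have for every $b$

$$
\mathbb E\,w(b+Z)=\mathbb E[Z\sigma(b+Z)],\tag{8}
$$

$$
\mathbb E[Zw(b+Z)]=\mathbb E[(Z^2-2\nu)\sigma(b+Z)]+\mathbb E[Z\log(1+e^{b+Z})].\tag{9}
$$

*Step 3: eliminating $w$.* Let $\chi_j(\omega)=\mathbb E[Z^je^{i\omega Z}]$ for $j\le2$. For integrable $\zeta$, the Fourier transform of $b\mapsto\mathbb E[Z^j\zeta(b+Z)]$ is $\hat\zeta\chi_j$, where $\hat\zeta(\omega)=\int\zeta(x)e^{-i\omega x}dx$. The function $w$ is integrable by (7). The transform of $\sigma'$ is $\ell(\omega)=\pi\omega/\sinh(\pi\omega)$, which never vanishes.

Differentiate (8) once and (9) twice in $b$. The right sides become integrable, and taking transforms gives

$$
i\omega\,\hat w\chi_0=\ell\chi_1,\qquad(i\omega)^2\hat w\chi_1=i\omega\ell\,(\chi_2-2\nu\chi_0)+\ell\chi_1 .
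$$

Multiply the second equation by $\chi_0$, substitute the first, and cancel $\ell$:

$$
i\omega\,(\chi_0\chi_2-\chi_1^2-2\nu\chi_0^2)+\chi_0\chi_1=0 .
$$

Let $I$ be the maximal open interval around $0$ on which $\chi_0\ne0$, and put $\theta=\chi_1/\chi_0$ there. Since $\theta'=i(\chi_2/\chi_0-\theta^2)$, the last equation says $(\omega\theta)'=2i\nu\omega$. Hence $\theta=i\nu\omega$, and $\chi_0'/\chi_0=i\theta=-\nu\omega$. So $\chi_0(\omega)=e^{-\nu\omega^2/2}$ on $I$. By continuity $\chi_0$ cannot vanish at a finite endpoint of $I$, so $I=\mathbb R$. ∎

*Proof of Theorem 3.2.* Lemmas A.2 and A.3 give the first condition. By Theorem 3.1, the rescaled $\Phi$ satisfies $\mathcal E_\Phi=\beta^2\mathcal E_2$ on all tests.

Fix a menu $(\rho_a)_a$, and for $b\in\mathbb R^{\mathcal A}$ let

$$
g(b)=(\Phi-\beta^2\Phi_2)\big(\operatorname{softmax}(b),(\rho_a)_a\big).
$$

The one-step test with habit $\operatorname{softmax}(b)$ gives $\mathbb E\,g(b+\xi)=0$ for all $b$, where $\xi_a=\beta\langle R,\rho_a\rangle$. The function $g$ is bounded and continuous. The vector $\xi$ is Gaussian, so its characteristic function is smooth and nowhere zero. The distributional Fourier transform of $g$ therefore vanishes on all compactly supported test functions, and $g=0$. By continuity, $\Phi=\beta^2\Phi_2$ everywhere. ∎

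## B Analysis of Algorithm 1

We first show that the identity nearly holds for each individual.

**Lemma B.1.** *Under the hypotheses of Theorem 4.1(b), each $\pi\in\Pi$ satisfies*

$$
\Pr\big(|\mathcal J^R-\beta\mathcal E_2^R|>3(1+\beta)\sqrt{\kappa u}\big)\le2e^{-u}.
$$

*Proof.* Write $R=\Sigma^{1/2}g$ with $g$ standard normal. The gradient and Hessian of $g\mapsto F(\Sigma^{1/2}g)$ are $x=\Sigma^{1/2}\rho_R$ and $H=\beta\Sigma^{1/2}C\Sigma^{1/2}$. Thus $\langle g,x\rangle=\mathcal J^R$ and $\operatorname{tr}H=\beta\mathcal E_2^R$. By the definition of $\kappa$ and Lemma A.1,

$$
\|x\|^2\le\kappa,\qquad0\preceq H\preceq\beta\kappa I,\qquad\operatorname{tr}H\le\beta .
$$

In particular $\operatorname{tr}H^2\le\beta^2\kappa$.

Suppose $|\lambda|\beta\kappa\le1/2$. The map $g\mapsto g-\lambda x(g)$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Changing variables in the Gaussian integral gives

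$$
\mathbb E\big[e^{\lambda\langle g,x\rangle-\lambda^2\|x\|^2/2}\det(I-\lambda H)\big]=1 .
$$

Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, it follows that

$$
\mathbb E\,e^{\lambda(\mathcal J^R-\beta\mathcal E_2^R)}\le e^{\lambda^2\kappa(1/2+\beta^2)} .
$$

Take $\lambda=\pm\sqrt{u/\kappa}/(1+2\beta)$, which is allowed because $\kappa u\le1$. By Markov's inequality, each tail beyond $|\lambda|\kappa(\tfrac12+\beta^2)+u/|\lambda|$ has probability at most $e^{-u}$. This threshold is at most $3(1+\beta)\sqrt{\kappa u}$. ∎

*Proof of Theorem 4.1.* Scores lie in $[-2,2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all mean scores are within $\sqrt{8u/N}$ of their expectations. After multiplication by $\beta/(1-\gamma)$, this error is at most $\varepsilon/2$.

For (a), the rescaled expectations equal $\mathcal J(\pi)$, by (4) and Theorem 3.1.

For (b), apply the same argument conditionally on $R$. The rescaled expectations are now $\beta\mathcal E_2^R(\pi)$. By Lemma B.1 and a union bound, with probability at least $1-\delta$ all of them are within $3(1+\beta)\sqrt{\kappa u}$ of $\mathcal J^R(\pi)$. The empirical maximizer loses at most twice the total error.

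For (c), one triplet uses at most $4/(1-\gamma)$ human actions in expectation. Every other entry of the transcript is conditionally independent of $R$ given the earlier entries. The chain rule therefore gives

$$
I(R;\hat R)\le\frac{4N|\Pi|\log|\mathcal A|}{1-\gamma}.
$$

The Gaussian rate–distortion bound $\mathbb E\|\hat R-R\|^2\ge|\mathcal S|\,e^{-2I(R;\hat R)/|\mathcal S|}$ [18] completes the proof. ∎

## C Proofs of the Comparisons

### C.1 Mutual Information

*Proof of Proposition 5.1.* Divide the states into four blocks of size $m$. Each assistant repeats one menu $(P_a)_a$. Under $\pi$, two actions lead to a state $x$ and the other two lead to a state $y\ne x$. Under $\pi'$, action $a$ leads to a uniform state in block $a$.

Continuation values do not depend on the action. So in both cases the human plays $p=\operatorname{softmax}(\theta z)$, where $\theta=(1-\gamma)\beta$ and $z_a=\langle R,P_a\rangle$. With $\bar P=\sum_ap_aP_a$, we have $\rho(h)=\bar P$ and $D(h,a)=(1-\gamma)(P_a-\bar P)$.

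Let $\nu=\operatorname{Var}R(s)\le1$. Under both priors, distinct coordinates have nonpositive covariance. Hence $\mathbb E\|z\|^2\le4\nu/m$ under $\pi'$.

Under $\pi$, bounding KL by $\chi^2$ gives $\Phi_{\rm MI}\le(1-\gamma)^2$. Under $\pi'$, Pinsker's inequality gives

$$
\Phi_{\rm MI}\ge2(1-\gamma)^2\sum_ap_a(1-p_a)^2 .
$$

Since $\theta\le\beta$, the expectation of $2\sum_ap_a(1-p_a)^2$ tends to $9/8$ as $m\to\infty$, uniformly in $\gamma$. So $\mathcal E_{\rm MI}(\pi')>\mathcal E_{\rm MI}(\pi)$ for large $m$.

Softmax is $1$-Lipschitz and $\mathbb Ez=0$, so $\mathcal J(\pi')\le\theta\,\mathbb E\|z\|^2\le4\theta\nu/m$. With $Z=R(x)-R(y)$, concavity of $\tanh$ on $[0,\infty)$ gives

$$
\mathcal J(\pi)=\tfrac12\mathbb E\big[Z\tanh(\theta Z/2)\big]\ge\tfrac{\theta}{2\beta}\,\mathbb E\big[Z\tanh(\beta Z/2)\big]\ge c_\beta\,\theta\nu .
$$

The constant $c_\beta>0$ does not depend on $m$. Indeed, $Z\sim\mathcal N(0,2)$ for the Gaussian prior, while $|Z|\le1$ and $\mathbb EZ^2\ge2\nu$ for the simplex. ∎

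### C.2 Other Priors and Choice Rules

*Proof of Theorem 5.2(a).* Differentiating as in Lemma A.1 again gives $\nabla F=\rho_R$, and now

$$
\nabla^2V(h)=\sum_{a,a'}(\nabla^2M_h)_{aa'}\,\rho(h,a)\rho(h,a')^\top+\gamma\,\mathbb E_h\nabla^2V(h').
$$

Regularity therefore implies $\beta_-C\preceq\nabla^2F\preceq\beta_+C$.

Condition on all coefficients except $\xi_i$, and let $y(\xi_i)=\langle\psi_i,\nabla F\rangle$. This function is bounded and nondecreasing. The functions $v_+U_i'(\xi)-\xi$ and $\xi-v_-U_i'(\xi)$ are nondecreasing with mean zero, so each has nonnegative covariance with $y$. Since $\mathbb E[U_i'y]=\mathbb Ey'$,

$$
v_-\,\mathbb Ey'\le\mathbb E[\xi_iy]\le v_+\,\mathbb Ey' .
$$

Average over the other coefficients and sum over $i$. The middle terms add up to $\mathcal J$, and the terms $\mathbb Ey'$ add up to $\mathbb E\operatorname{tr}(\Sigma\nabla^2F)$. ∎

Part (b) needs a bound on the third derivative that does not grow with the horizon.

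**Lemma C.1.** *Fix $s$, and let primes denote derivatives in $R(s)$. Under the occupancy bound of Theorem 5.2(b), $|F'''|\le6\beta G\,F''$.*

*Proof.* Put $d=Q'-V'$. By Lemma A.1, $Q',V'\in[0,G]$, $|d|\le G$ and $V''(h)=\beta\,\mathbb T_h[d^2]$.

We first bound $V''$. Write $Q'=y+z$, where $y=(1-\gamma)\Pr(s'=s\mid h,a)$ and $z=\gamma\,\mathbb E[V'(h')\mid h,a]$ are nonnegative. Then $(Q')^2\le2Gy+z^2$. By Jensen's inequality,

$$
\mathbb E_hd^2\le2G\,\mathbb E_hy+\gamma\,\mathbb E_hV'(h')^2-V'(h)^2 .
$$

Since $\mathbb T_h[y]=V'(h)$, rule (5) gives $\mathbb T_h[d^2]\le2GV'(h)-V'(h)^2\le G^2$. Thus $V''\le\beta G^2$.

Next let $\Delta=Q''-\mathbb E_hQ''$. We have $Q''=\gamma\,\mathbb E[V''(h')\mid h,a]$ and $\mathbb E_hQ''=V''(h)-\beta\,\mathbb E_hd^2$. Therefore

$$
\mathbb E_h\Delta^2\le\gamma\,\mathbb E_hV''(h')^2-V''(h)^2+2\beta V''(h)\,\mathbb E_hd^2 .
$$

By (5) and the bound on $V''$, we get $\mathbb T[\Delta^2]\le2\beta^2G^2\,\mathbb T[d^2]$.

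Finally, differentiate $V''=\mathbb E_h[\beta d^2+Q'']$, using $\pi_{\mathbf H}'=\beta\pi_{\mathbf H}d$ and $\mathbb E_hd=0$. Iterating the resulting recursion gives

$$
F'''=\mathbb T[\beta^2d^3+3\beta\,d\,\Delta].
$$

By Cauchy–Schwarz, $|F'''|\le(1+3\sqrt2)\,\beta^2G\,\mathbb T[d^2]\le6\beta G\,F''$. ∎

*Proof of Theorem 5.2(b).* Let $\eta=6\beta G\le1/4$. Condition on all coordinates except $\xi=R(s)$. By Lemma C.1 and Grönwall's inequality,

$$
e^{-\eta|x|}F''(0)\le F''(x)\le e^{\eta|x|}F''(0).
$$

Thus $\mathbb E[\xi F'(\xi)]=\mathbb E[\xi(F'(\xi)-F'(0))]$ lies between the two numbers $F''(0)\,\mathbb E[\xi^2e^{\pm\eta|\xi|}]$. Likewise, $\mathbb EF''(\xi)$ lies between the two numbers $F''(0)\,\mathbb Ee^{\pm\eta|\xi|}$.

For $j\in\{0,2\}$ we have $\mathbb E|\xi|^j=1$. Put $L_j=\mathbb E[|\xi|^{j+1}e^{|\xi|/4}]$. Jensen's inequality and the bound $e^x\le1+xe^x$ give

$$
e^{-\eta L_j}\le\mathbb E\big[|\xi|^je^{\pm\eta|\xi|}\big]\le e^{\eta L_j}.
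$$

Since $L_0+L_2\le L$, the quantities $\mathbb E[\xi F']$ and $\mathbb EF''$ agree within a factor $e^{\eta L}$. Average over the other coordinates and sum over $s$. The two sums are $\mathcal J$ and $\beta\mathcal E_2$. ∎

### C.3 Necessity of Rewinding

*Proof of Proposition 5.3.* The initial state is uniform over $m$ contexts. In context $c$, the human's action $a\in\{0,1\}$ leads to an absorbing state $(c,a)$, so $\kappa\le1/m$. The two assistants make different first moves, which affect only the habit.

One assistant, chosen by a fair coin, is good. Under it the habit is uniform, and its return is $c_\beta=\mathbb E[Z\sigma(\beta Z)]>0$ with $Z\sim\mathcal N(0,2)$. Under the other, the habit in each context is a point mass on an independent uniform action, and the return is $0$. Habits in absorbing states are uniform.

In at most $\sqrt m/2$ episodes, no context repeats with probability at least $7/8$. On that event the observed actions are independent fair bits under both assistants, whether they come from one human or many. The procedure's choice is then independent of which assistant is good, so it errs with conditional probability $1/2$. ∎
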